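\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\cR{\mathcal R}
\def\cB{\mathcal B}
\def\hcR{\widehat{\mathcal R}}
\def\barcR{\overline{\mathcal R}}
\def\cRz{\mathcal R_{\mathrm z}}
\def\barcRz{\overline{\mathcal R}_{\mathrm z}}
\def\barU{\overline U}
\def\barUi{\overline U_{\!\infty}}
\def\klb{\mathcal K_{\mathrm{bin}}}
\def\egd{\epsilon_{\mathrm{gd}}}
\def\Rgd{R_{\mathrm{gd}}}
\def\dif{\,\mathrm d}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{\textbf{Consistency of early-stopped networks\\ needs no cover of the sphere}}
\author{Claude}
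\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Ji, Li, and Telgarsky that early-stopped gradient descent on a shallow ReLU network approaches the optimal logistic, calibration, and classification errors on every bounded distribution. The original proof controls the network at all inputs simultaneously. Here the network is studied at one fixed input, and Fubini's theorem shows that the inputs where the estimates fail carry almost no loss. The resulting bound keeps its multiplicative form and no longer depends on the dimension. One hypothesis needs correction: the original statement allows a smaller stopping radius than its proof supports, and it is shown to be false at the smallest radius it allows. The new proof covers every radius that the original proof covers.
\end{abstract}

\section{Overview and main result}

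\citet[Theorem 1.1]{jlt}, henceforth JLT, showed that gradient descent on a shallow ReLU network competes in population risk with any bounded infinite-width random feature model, under arbitrary label noise. Their bound gives both universal consistency and polylogarithmic width on easy data. Most of their proof builds and applies a covering argument that extends estimates from one input to the whole unit ball, which is delicate because the ReLU features are discontinuous. The present proof differs in three ways.

\begin{enumerate}
\item \textbf{Averaging replaces covering.} A risk is an integral, so a small set of inputs can be given up. We call an input \emph{good} if three scalar concentration bounds hold there, and one application of Fubini's theorem disposes of the other inputs. This is the main simplification, and it also removes the dimension from the bound.

\item \textbf{One recursion analyzes gradient descent.} Each step moves closer to the reference weights until some step reaches low risk. No sums of risks or cases on an exit time are needed.

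\item \textbf{Approximation follows by orthogonality.} A one-paragraph duality argument replaces Lusin's theorem and an imported approximation theorem for infinite-width networks.
\end{enumerate}

The proof uses no lemma of JLT and no other result about neural networks as a black box. The elementary steps that it shares with JLT are credited and proved again.

\subsection{Main result: the same bound, without the dimension}

Let $\mu$ be a Borel probability measure on pairs $(x,y)\in\R^d\times\{\pm1\}$ with $\|x\|\le1$. Write $\mu_x$ for its marginal and $p_y(x):=\Pr[y=1\mid x]$, and let $((x_k,y_k))_{k=1}^n$ be an iid sample. With $\ell(u):=\ln(1+e^{-u})$ and $\phi(u):=1/(1+e^{-u})$, set
\[
\cR(f):=\E\,\ell(yf(x)),\qquad
\hcR(f):=\frac1n\sum_{k=1}^n\ell(y_kf(x_k)),\qquad
\cRz(f):=\Pr[\operatorname{sgn}f(x)\ne y],
\]
where $\operatorname{sgn}0:=1$. The infima of $\cR$ and $\cRz$ over measurable $f$ are $\barcR$ and $\barcRz$.

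The network has temperature $\rho>0$, weights $W\in\R^{m\times d}$ with rows $w_j^\top$, and output
\[
f(x;W):=\frac{\rho}{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad \sigma(u):=\max\{0,u\}.
\]
The $a_j$ are uniform signs and the entries of $W_0$ are standard Gaussians, all independent of each other and of the sample. Write $\cR(W)$ for $\cR(f(\cdot;W))$, and likewise for the other risks. The iterates and the selected iterate are
\[
W_{i+1}:=W_i-\eta\nabla\hcR(W_i),\qquad
W_{\le t}:=\operatorname{argmin}\{\hcR(W_i): i\le t,\ \|W_i-W_0\|\le\Rgd\},
\]
where matrix norms are Frobenius norms. A \emph{reference model} is a bounded measurable map $\barUi:\R^d\to\R^d$. With $\mathcal N$ the standard Gaussian measure, it predicts
\[
f_\infty(x):=f(x;\barUi):=\int\ip{\barUi(v)}{x}\,\1[v^\top x\ge0]\dif\mathcal N(v),
\]
and we put $\cR(\barUi):=\cR(f_\infty)$ and $\phi_\infty:=\phi\circ f_\infty$. Finally,
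\[
\klb(p_y,q):=\int\mathrm{kl}(p_y(x),q(x))\dif\mu_x(x),\qquad
\mathrm{kl}(p,q):=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.
\]

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and a reference model $\barUi$, and put $R:=\max\{4,\rho,\sup_v\|\barUi(v)\|\}$. Take $\eta:=4/\rho^2$, a positive integer $t=1/(8\egd)$, and a radius $\Rgd\ge(2R+4)/\rho$, possibly infinite. With $\lambda:=\ln(en/\delta)$ and $\kappa:=2\sqrt\lambda$, define
\begin{gather*}
\tau_0:=\rho\kappa,\qquad
\tau_n:=\frac{4+\kappa\sqrt{\ln(1/\delta)}}{\sqrt n},\qquad
Q:=e^{\tau_0}\cR(\barUi)+R\tau_n,\\
B:=\min\Big\{\Rgd,\ \frac{3R+4e\sqrt{tQ}}{\rho}\Big\},\qquad
\tau_1:=\frac{30\rho B^{4/3}\sqrt\lambda}{m^{1/6}}.
\end{gather*}
\begin{enumerate}
\item If $\tau_1\le2$, then with probability at least $1-4\delta$,
\begin{align*}
\cR(W_{\le t})-\barcR\ \le\ {}&\klb(p_y,\phi_\infty)+(e^{\tau_1+\tau_0}-1)\cR(\barUi)&&\text{(reference model)}\\
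&+e^{\tau_1}R^2\egd&&\text{(optimization)}\\
&+e^{\tau_1}(\rho B+R)\tau_n&&\text{(generalization)}.
\end{align*}
\item The excess logistic risk always controls calibration and classification:
\[
\cR(W_{\le t})-\barcR\ \ge\ 2\int\big(\phi(f(x;W_{\le t}))-p_y(x)\big)^2\dif\mu_x(x)\ \ge\ \frac12\big(\cRz(W_{\le t})-\barcRz\big)^2.
\]
\item Let $\tilde x:=(x,1)/\sqrt2$. For each $\epsilon>0$, some reference model $U$ on $\R^{d+1}$ has
$\klb\big(p_y,\ x\mapsto\phi(f(\tilde x;U))\big)\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
Theorem~\ref{thm:main} compares with the original as follows.
\begin{enumerate}
\item \textbf{(Error terms.)} The algorithm, the formula for $B$, and the conclusions are those of JLT. Up to constants and factors of $\ln(nmd)$, their $\tau_n$, $\tau_1$, and $\tau_0$ are
\[
\frac{(d\ln(1/\delta))^{3/2}}{\sqrt n},\qquad
\frac{\rho B^{4/3}\sqrt{d\ln(1/\delta)}}{m^{1/6}},\qquad
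\rho\ln(1/\delta)+\frac{\sqrt{d\ln(1/\delta)}}{m^{1/4}}.
\]
Ours satisfy these estimates. Shrinking the error terms shrinks $B$, relaxes the condition $\tau_1\le2$, and improves the bound. Their condition $m\ge\ln(emd)$ is not needed, and the failure probability drops from $25\delta$ to $4\delta$.

\item \textbf{(Explicit constants.)} The appendix of JLT has a version with explicit constants, in which $\tau_0$ and $\tau_n$ involve $d$ but not $\ln n$. That version follows from the same proof with a different $\kappa$; see Appendix~\ref{app:constants}.

\item \textbf{(The stopping radius.)} JLT state their theorem for $\Rgd\ge R/\rho$, whereas we assume $\Rgd\ge(2R+4)/\rho$. This is the only respect in which Theorem~\ref{thm:main} asks for more, and some change is unavoidable, as explained next.
\end{enumerate}
\end{remark}

\subsection{How small can the stopping radius be?}

The proof of the optimization lemma in JLT uses the inequality $2R_Z+\eta\rho\le B$, where $R_Z=R/\rho$ in their application. This holds exactly when $\Rgd\ge(2R+4)/\rho$, which is our hypothesis. At $\Rgd=R/\rho$ the conclusion itself can fail.

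\begin{proposition}\label{prop:radius}
Let $d=1$, let $x$ be uniform on $\{\pm1\}$, and let $y=1$. Take $\barUi(v):=4\operatorname{sgn}v$, $n=m$, $\rho=m^{-1/8}$, $\eta=4/\rho^2$, $t=1000$, and $\Rgd=R/\rho=4/\rho$. As $m\to\infty$ with $\delta$ fixed, the upper bound on $\cR(W_{\le t})$ stated by JLT tends to a limit below $0.129$, while $\cR(W_{\le t})$ tends in probability to a limit above $0.137$.
\end{proposition}

The repair costs only constants. Given any $\Rgd\ge R/\rho$, select the iterate within radius $3\Rgd$. Then Theorem~\ref{thm:main} applies and $B$ grows by a factor of at most $3$, so the bound of JLT holds with different hidden constants. Their consistency result uses $\Rgd=\infty$ and is unaffected.

\subsection{Related work}

\paragraph{The original proof.}
We know of no earlier proof of this theorem besides that of JLT. From it we keep the multiplicative property of the logistic loss, the finite-width reference matrix, the descent inequality with frozen features, and the plan of applying a Rademacher bound to the linearized network. We drop its covering lemma, the angle and feature-oscillation estimates behind that lemma, the Gaussian matrix bounds, and the three applications of the cover (to the range, the linearization error, and the sampling error).

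\paragraph{Analyses near initialization.}
Counting the activations that change sign is a standard device \citep{liliang,du,allenzhu}; see also the notes of \citet{notes}. Averaging over inputs has precedents too: \citet{rr} approximate random feature models in $L_2(\mu_x)$, and \citet{cai} bound the linearization error in mean square. Used directly, such a bound adds the linearization error to the risk, which loses the polylogarithmic width. Separating good inputs from bad ones keeps that error multiplicative. Covers of the sphere still appear in later work, such as the analysis of deep networks on separable data by \citet{llgy}.

\paragraph{Early stopping.}
Stopping at the first iterate that beats a comparator is a known argument for convex problems. \citet{wu} use it to prove consistency and calibration for well-specified linear logistic regression, and they list earlier variants. We run it with features that change at each step.

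\paragraph{Approximation and calibration.}
JLT rely on the quantitative approximation theorem of \citet{jtx}. Only density is needed, and we prove it by the duality method of \citet{cybenko} and \citet{hornik}, which \citet{sun} applied to random ReLU features. The calibration inequalities are classical \citep{zhang,bjm}, and our derivation through Pinsker's inequality is the one in JLT.

\subsection{Notation and standard tools}\label{sec:notation}

As in JLT, $\nabla f(x;W)$ is the matrix with rows $\rho a_j\1[w_j^\top x\ge0]x^\top/\sqrt m$, and this convention defines $\nabla\hcR$. For $\|x\|\le1$, the map $f(x;\cdot)$ is $\rho$-Lipschitz, $\|\nabla f(x;W)\|\le\rho$, and $f(x;W)=\ip{\nabla f(x;W)}{W}$. Freezing the features at time $i$ gives
\[
f^{(i)}(x;V):=\ip{\nabla f(x;W_i)}{V},\qquad \hcR^{(i)}(V):=\hcR(f^{(i)}(\cdot;V)).
\]
Let $\cB:=\{W:\|W-W_0\|\le B\}$ and $\tau:=\tau_1/6$. The reference matrix $\barU$ has $j$th row $w_{0,j}+a_j\barUi(w_{0,j})/(\rho\sqrt m)$. The definitions give
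\begin{equation}\label{eq:basic}
|f_\infty|\le R,\qquad \rho\|\barU-W_0\|\le R,\qquad \rho B\ge2R+4\ge2\rho+4.
\end{equation}
In particular $\barU\in\cB$ and $B\ge2$.

We use two textbook facts about iid uniform signs $\varepsilon_k$.
\begin{itemize}
\item \emph{Rademacher bound} \citep[Theorem 3.3]{mohri}. For a class of functions $h$ with values in $[0,b]$ and iid points $z_k$, with probability at least $1-\delta$,
\[
\sup_h\Big(\E h-\frac1n\sum_kh(z_k)\Big)\le\frac2n\,\E\sup_h\sum_k\varepsilon_kh(z_k)+b\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
\item \emph{Contraction} \citep[Lemma 26.9]{ssbd}. For bounded $T\subset\R^n$ and $1$-Lipschitz $\psi_k:\R\to\R$, we have
$\E\sup_{u\in T}\sum_k\varepsilon_k\psi_k(u_k)\le\E\sup_{u\in T}\sum_k\varepsilon_ku_k$.
\end{itemize}

\section{Discussion and proof outline of Theorem~\ref{thm:main}}

This section states the lemmas, in the setting of Theorem~\ref{thm:main} with $\tau_1\le2$. Appendix~\ref{app:main} proves them in full.

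\subsection{The loss, and the network at one input}

The first lemma turns errors in prediction into factors on the risk, and relates the three error measures.

\begin{lemma}\label{lem:loss}
\begin{enumerate}
\item If $s\ge0$ and $u'\ge u-s$, then $\ell(u')\le e^s\ell(u)$.
\item The infimum of $\cR$ over bounded measurable functions is $\barcR$, and every measurable $f$ satisfies
\[
\cR(f)-\barcR=\klb(p_y,\phi\circ f)\ge2\int(\phi\circ f-p_y)^2\dif\mu_x\ge\tfrac12(\cRz(f)-\barcRz)^2.
\]
\end{enumerate}
\end{lemma}

Put $r:=(B^2/m)^{1/3}$. Call a point $x$ of the unit ball \emph{good} if
\begin{align}
|f(x;W_0)|&\le2\rho\sqrt\lambda,\tag{G1}\\
|f^{(0)}(x;\barU-W_0)-f_\infty(x)|&\le\tau,\tag{G2}\\
N(x):=\#\{j:|w_{0,j}^\top x|<r\|x\|\}&\le2mr+2\lambda.\tag{G3}
\end{align}
Each condition is a tail bound for a sum of $m$ iid scalars, and is jointly measurable in $(x,a,W_0)$. The set $G$ of good points depends on the initialization but not on the sample.

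\begin{lemma}\label{lem:good}
\begin{enumerate}
\item Each fixed $x$ in the unit ball has $\Pr[x\notin G]\le(\delta/n)^2$.
\item If $x\in G$ and $V,W\in\cB$, then $|f(x;V)-\ip{\nabla f(x;W)}{V}|\le\tau$.
\end{enumerate}
\end{lemma}

\subsection{Generalization}

We never show that all inputs are good. Every network in $\cB$ has loss at most $1+|f(x;W_0)|+\rho B$ at $x$, and this envelope does not depend on the trained weights. Its integral over the bad inputs can therefore be bounded by exchanging the integral with the expectation over the initialization. On the good inputs the envelope is bounded and the network is nearly linear, so the Rademacher bound for linear predictors applies.

\begin{lemma}\label{lem:gen}
With probability at least $1-3\delta$, all of $x_1,\dots,x_n$ are good, and
\[
\cR(W)\le e^{2\tau}\hcR(W)+e^\tau\rho B\tau_n\qquad\text{for all }W\in\cB.
\]
\end{lemma}

\subsection{Gradient descent}

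This step is deterministic. It compares $\barU$ with $\barUi$ only at the training points, so the population risk of $\barU$ is never needed.

\begin{lemma}\label{lem:gd}
Suppose that $x_1,\dots,x_n$ are good and that
\begin{equation}\label{eq:ref}
\frac1n\sum_{k=1}^n\ell\big(y_kf_\infty(x_k)-\tau_0\big)\le Q.
\end{equation}
Then $W_{\le t}\in\cB$ and $\hcR(W_{\le t})\le e^{4\tau}Q+e^\tau R^2\egd$.
\end{lemma}

Condition~\eqref{eq:ref} concerns one fixed bounded function and follows from Hoeffding's inequality. Keeping $\tau_0$ inside the loss until after that step prevents $e^{\tau_0}$ from multiplying the statistical error.

\subsection{Approximation and consistency}

Lemmas~\ref{lem:gen} and~\ref{lem:gd} give the first part of Theorem~\ref{thm:main}, and Lemma~\ref{lem:loss} gives the second. The third rests on the following fact.

\begin{lemma}\label{lem:dense}
The functions $x\mapsto f(\tilde x;U)$, where $U$ ranges over reference models on $\R^{d+1}$, are dense in $L_2(\mu_x)$.
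\end{lemma}

Consistency then follows from the Borel--Cantelli lemma, as in JLT. The conditions below include their parameter schedule.

\begin{corollary}\label{cor:cons}
Train on the inputs $\tilde x$ with $\Rgd=\infty$ and $\eta=4/\rho^2$. Let $t,\rho,m$ depend on $n$ so that
\[
t\to\infty,\qquad \frac{t\ln^2n}{n}\to0,\qquad \rho^2\ln n\to0,\qquad \frac{t^4\ln^3n}{\rho^2m}\to0.
\]
Then all three errors in the second part of Theorem~\ref{thm:main} tend to zero almost surely.
\end{corollary}

\section{Discussion and proof outline of Proposition~\ref{prop:radius}}

With $\eta=4/\rho^2$, one step changes the predictions by a constant amount, however wide the network is. In the example, the iterates move essentially along the ray from $W_0$ through $\barU$, and $\barU$ lies on the boundary of the stopping ball. The reference model predicts $2$, the seventh iterate predicts about $1.917$, and the eighth has already left the ball. None of the error terms pays for this gap. Appendix~\ref{app:radius} has the calculation.

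\section{Closing remarks and open problems}

\paragraph{The best radius.}
The bound holds whenever $\Rgd\ge3R/\rho$ and can fail at $\Rgd=R/\rho$. We have not determined the least constant that can replace $3$.

\paragraph{Deeper networks.}
Lemma~\ref{lem:gen} needs only linearization at a fixed input, bounded initial features, and an envelope with a controlled second moment. Can the same argument remove the covers from analyses of deep networks?

\appendix

\section{Proof of Theorem~\ref{thm:main} and its lemmas}\label{app:main}

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
\begin{enumerate}
\item By Bernoulli's inequality, $1+e^{-u'}\le1+e^se^{-u}\le(1+e^{-u})^{e^s}$. Take logarithms.

\item With $H$ the binary entropy, $p\,\ell(u)+(1-p)\ell(-u)=H(p)+\mathrm{kl}(p,\phi(u))$. As $u$ moves from $0$ to $\phi^{-1}(p)\in[-\infty,\infty]$, this quantity decreases from $\ln2$ to $H(p)$. By dominated convergence, the risk of $\phi^{-1}(p_y)$ clipped to $[-c,c]$ tends to $\int H(p_y)\dif\mu_x$ as $c\to\infty$. Since $\mathrm{kl}\ge0$, this integral is $\barcR$. This proves the first claim and the equality.

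The first inequality is Pinsker's, $\mathrm{kl}(p,q)\ge2(p-q)^2$. For the second, $\cRz(f)-\barcRz$ is the integral of $|2p_y-1|$ over the set where $\operatorname{sgn}f\ne\operatorname{sgn}(2p_y-1)$. On that set $|2p_y-1|\le2|\phi\circ f-p_y|$, and Cauchy--Schwarz finishes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\begin{enumerate}
\item For every real $s$,
\[
\E e^{sa_j\sigma(w_{0,j}^\top x)}=\E\cosh\big(s\sigma(w_{0,j}^\top x)\big)\le\E\cosh(s\,w_{0,j}^\top x)\le e^{s^2/2}.
\]
So $f(x;W_0)$ is sub-Gaussian with variance proxy $\rho^2$, and (G1) fails with probability at most $2e^{-2\lambda}$.

Next, $f^{(0)}(x;\barU-W_0)$ is the average of the $m$ iid variables $\ip{\barUi(w_{0,j})}{x}\1[w_{0,j}^\top x\ge0]$, which lie in $[-R,R]$ and have mean $f_\infty(x)$. By \eqref{eq:basic}, $\tau\ge2R\sqrt{\lambda/m}$. By Hoeffding's inequality, (G2) fails with probability at most $2e^{-2\lambda}$.

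Finally, the Gaussian density is below $1/2$, so $N(x)$ is binomial with success probability at most $r$. Thus $\E e^{N(x)}\le(1+(e-1)r)^m\le e^{2mr}$, and by Markov's inequality (G3) fails with probability at most $e^{-2\lambda}$. The total is $5e^{-2\lambda}\le(\delta/n)^2$.

\item We may assume $x\ne0$. Let $S:=\{j:\1[v_j^\top x\ge0]\ne\1[w_j^\top x\ge0]\}$. Each $j\in S$ is counted by $N(x)$, or has $\|v_j-w_{0,j}\|\ge r$, or has $\|w_j-w_{0,j}\|\ge r$. Hence
\[
|S|\le2mr+2\lambda+2B^2/r^2=4(Bm)^{2/3}+2\lambda\le6\lambda(Bm)^{2/3}.
\]
For $j\in S$ the two signs differ, so $|v_j^\top x|\le|(v_j-w_j)^\top x|\le\|v_j-w_j\|$. By Cauchy--Schwarz,
\[
|f(x;V)-\ip{\nabla f(x;W)}{V}|\le\frac{\rho}{\sqrt m}\sum_{j\in S}|v_j^\top x|
\le2\rho B\sqrt{\frac{|S|}{m}}\le\frac{5\rho B^{4/3}\sqrt\lambda}{m^{1/6}}=\tau.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Generalization proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
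The sample is independent of the initialization. By Lemma~\ref{lem:good} and a union bound, all $x_k$ are good except with probability $\delta$. Since $\ell(u)\le1+|u|$, for every $W\in\cB$ both $\ell(yf(x;W))$ and $\ell(yf^{(0)}(x;W))$ are at most
\[
M(x):=1+|f(x;W_0)|+\rho B.
\]

\emph{Bad inputs.} For fixed $x$ we have $\E f(x;W_0)^2\le\rho^2$, so $\sqrt{\E M(x)^2}\le1+\rho+\rho B\le2\rho B$ by \eqref{eq:basic}. Fubini's theorem and Cauchy--Schwarz give
\[
\E\int_{G^c}M\dif\mu_x\le\int\sqrt{\E M(x)^2}\,\sqrt{\Pr[x\notin G]}\dif\mu_x(x)\le\frac{2\rho B\delta}{n}.
\]
By Markov's inequality, $\int_{G^c}M\dif\mu_x\le2\rho B/n$ except with probability $\delta$.

\emph{Good inputs.} Condition on the initialization, which fixes $G$, and for $W\in\cB$ define
\[
h_W(x,y):=\1[x\in G]\,\ell(yf^{(0)}(x;W)).
\]
By (G1), \eqref{eq:basic}, and $\kappa\ge2$, we have $0\le h_W\le1+\rho\kappa+\rho B\le\kappa\rho B$. Each $h_W(x_k,y_k)$ is a $1$-Lipschitz function of $\ip{\nabla f(x_k;W_0)}{W-W_0}$, so contraction gives
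\[
\E_\varepsilon\sup_{W\in\cB}\sum_k\varepsilon_kh_W(x_k,y_k)\le B\,\E_\varepsilon\Big\|\sum_k\varepsilon_k\nabla f(x_k;W_0)\Big\|\le\rho B\sqrt n.
\]
By the Rademacher bound, except with probability $\delta$, every $W\in\cB$ satisfies
\[
\int h_W\dif\mu\le\hcR^{(0)}(W)+\rho B\,\frac{2+\kappa\sqrt{\ln(1/\delta)}}{\sqrt n}.
\]

\emph{Combining the two.} By Lemmas~\ref{lem:good} and~\ref{lem:loss}, the losses of $f(\cdot;W)$ and $f^{(0)}(\cdot;W)$ are within a factor $e^\tau$ of each other at every good input. Outside the three failure events, therefore,
\[
\cR(W)\le e^\tau\int h_W\dif\mu+\frac{2\rho B}{n}
\le e^\tau\hcR^{(0)}(W)+e^\tau\rho B\tau_n
\le e^{2\tau}\hcR(W)+e^\tau\rho B\tau_n.\qedhere
\]
\end{proof}

\subsection{Optimization proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Put $A:=e^{3\tau}Q$ and $D_i:=\rho^2\|W_i-\barU\|^2$, so that $D_0\le R^2$.

\emph{One step.} Suppose $W_i\in\cB$. By Lemma~\ref{lem:good}, both $f^{(i)}(x_k;\barU)$ and $f^{(0)}(x_k;\barU)$ are within $\tau$ of $f(x_k;\barU)$. By (G1) and (G2), $f^{(0)}(x_k;\barU)$ is within $\tau_0+\tau$ of $f_\infty(x_k)$. Thus
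\[
y_kf^{(i)}(x_k;\barU)\ge y_kf_\infty(x_k)-\tau_0-3\tau,
\]
and Lemma~\ref{lem:loss} with \eqref{eq:ref} gives $\hcR^{(i)}(\barU)\le A$.

Since $0\le\ell''\le1/4$, the function $\hcR^{(i)}$ is convex and smooth with constant $\rho^2/4=1/\eta$. Its gradient at $W_i$ is $g:=\nabla\hcR(W_i)$. Convexity and smoothness give, respectively,
\[
\ip{g}{\barU-W_i}\le A-\hcR^{(i)}(W_i),\qquad
\frac\eta2\|g\|^2\le\hcR^{(i)}(W_i)-\hcR^{(i)}(W_{i+1}).
\]
Expanding the square shows that $D_{i+1}-D_i$ is $2\eta\rho^2=8$ times the sum of the two left sides. Hence
\begin{equation}\label{eq:step}
W_i\in\cB\quad\Longrightarrow\quad D_{i+1}\le D_i+8\big(A-\hcR^{(i)}(W_{i+1})\big).
\end{equation}

\emph{Norm.} If $B=\Rgd$, then $W_{\le t}\in\cB$ by definition. Otherwise $\rho B=3R+4e\sqrt{tQ}$, and all iterates up to time $t$ lie in $\cB$ by induction. Indeed, if $i\le t$ and $W_0,\dots,W_{i-1}\in\cB$, then \eqref{eq:step} gives $D_i\le R^2+8tA$. Since $3\tau\le1$, we have $A\le eQ$, and so
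\[
\rho\|W_i-W_0\|\le R+\sqrt{D_i}\le2R+\sqrt{8etQ}\le\rho B.
\]

\emph{Risk.} We claim that some $i<t$ satisfies both
\[
D_i\le R^2\qquad\text{and}\qquad\hcR^{(i)}(W_{i+1})\le A+R^2\egd.
\]
Suppose not. Whenever $i<t$ and $D_i\le R^2$, we have $W_i\in\cB$ by \eqref{eq:basic}, and then \eqref{eq:step} gives $D_{i+1}<D_i-8R^2\egd=D_i-R^2/t$. Starting from $D_0\le R^2$, this forces $D_t<0$, which is impossible.

For such an $i$, since a step has length at most $\eta\rho=4/\rho$,
\[
\|W_{i+1}-W_0\|\le(2R+4)/\rho\le B\le\Rgd.
\]
So $W_{i+1}$ lies in $\cB$ and is a candidate for $W_{\le t}$. By Lemmas~\ref{lem:good} and~\ref{lem:loss},
\[
\hcR(W_{\le t})\le\hcR(W_{i+1})\le e^\tau\hcR^{(i)}(W_{i+1})\le e^{4\tau}Q+e^\tau R^2\egd.\qedhere
\]
\end{proof}

\subsection{Approximation proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
These functions form a linear subspace, so it suffices to show that any $h\in L_2(\mu_x)$ orthogonal to all of them is zero. The map
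\[
U(v):=\int h(x)\,\tilde x\,\1[v^\top\tilde x\ge0]\dif\mu_x(x)
\]
is bounded and measurable, so it is itself a reference model. By Fubini's theorem,
\[
0=\int h(x)f(\tilde x;U)\dif\mu_x(x)=\int\|U(v)\|^2\dif\mathcal N(v).
\]
In particular the last coordinate of $U$ vanishes almost everywhere. That is, the finite signed measure $\nu:=h\,\mu_x$ gives mass zero to $\{x:w^\top x+b\ge0\}$ for almost every $(w,b)$. For almost every $w$, the image of $\nu$ under $x\mapsto w^\top x$ thus vanishes on $[-b,\infty)$ for a dense set of $b$, and so is the zero measure. Hence $\int e^{\mathrm iw^\top x}\dif\nu(x)=0$ for almost every $w$, and by continuity for all $w$. A finite signed measure is determined by its Fourier transform, so $\nu=0$ and $h=0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cons}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The summands in \eqref{eq:ref} are iid and lie in an interval of length $2R$. By Lemma~\ref{lem:loss}, their mean is at most $e^{\tau_0}\cR(\barUi)$. Since $\tau_n\ge\sqrt{2\ln(1/\delta)/n}$, Hoeffding's inequality gives \eqref{eq:ref} except with probability $\delta$. So with probability at least $1-4\delta$, Lemmas~\ref{lem:gen} and~\ref{lem:gd} both apply, and
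\begin{align*}
\cR(W_{\le t})&\le e^{6\tau}Q+e^{3\tau}R^2\egd+e^\tau\rho B\tau_n\\
&\le e^{\tau_1+\tau_0}\cR(\barUi)+e^{\tau_1}R^2\egd+e^{\tau_1}(\rho B+R)\tau_n.
\end{align*}
Subtracting $\barcR=\cR(\barUi)-\klb(p_y,\phi_\infty)$ proves the first part. The second part is contained in Lemma~\ref{lem:loss}.

For the third part, Lemma~\ref{lem:loss} gives a bounded $g$ with $\cR(g)\le\barcR+\epsilon/2$. Lemma~\ref{lem:dense} gives $U$ such that $x\mapsto f(\tilde x;U)$ is within $\epsilon/2$ of $g$ in $L_2(\mu_x)$. As $\ell$ is $1$-Lipschitz, this function has excess risk at most $\epsilon$, and its excess risk equals the required KL divergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Fix $\epsilon>0$, take the reference model from the third part of Theorem~\ref{thm:main}, and set $\delta=n^{-2}$. Then $\tau_0\to0$, $\tau_n=O(\ln n/\sqrt n)$, and $\rho B=O(\sqrt t)$. It follows that $\tau_1^6=O(t^4\ln^3n/(\rho^2m))\to0$ and $(\rho B+R)\tau_n\to0$. For all large $n$, the excess logistic risk therefore exceeds $2\epsilon$ with probability at most $4/n^2$. Apply the Borel--Cantelli lemma and let $\epsilon\to0$ along a sequence.
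\end{proof}

\subsection{Recovering the explicit constants of JLT}\label{app:constants}

This subsection serves only the second item of Remark~\ref{rem:main}. The restatement in the appendix of JLT uses
\begin{gather*}
\tau_n^{\mathrm{JLT}}=\frac{80(d\ln(em^2d^3/\delta))^{3/2}}{\sqrt n},\qquad
\tau_1^{\mathrm{JLT}}=\frac{100\rho B^{4/3}\sqrt{d\ln(enm^2d^3/\delta)}}{m^{1/6}},\\
\tau_0^{\mathrm{JLT}}=6\rho d\ln(emd^2/\delta)+\frac{20R\sqrt{d\ln(em^2d^3/\delta)}}{m^{1/4}}.
\end{gather*}
The proofs above use only two properties of $\kappa$: that $\kappa\ge2$, and that $|f(x;W_0)|\le\rho\kappa$ on $G$. To get another valid choice, we use the following form of contraction \citep[Theorem 4.12]{lt}. If $F:\R_+\to\R_+$ is convex and increasing, $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $T\subset\R^m$ is bounded, then
\[
\E_aF\Big(\frac12\sup_{u\in T}\Big|\sum_ja_j\psi(u_j)\Big|\Big)\le\E_aF\Big(\sup_{u\in T}\Big|\sum_ja_ju_j\Big|\Big).
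\]
Take $F(s)=e^{s^2/4}$, $\psi=\sigma$, and $T=\{W_0x/\sqrt m:\|x\|\le1\}$, and average over $W_0$. The vector $\xi:=\sum_ja_jw_{0,j}/\sqrt m$ is standard Gaussian, so $X:=\sup_{\|x\|\le1}|f(x;W_0)|/\rho$ satisfies
\[
\E e^{X^2/16}\le\E e^{\|\xi\|^2/4}=2^{d/2}.
\]
Thus $X\le4\sqrt{d\ln(e/\delta)}$ except with probability $\delta$. Consequently Theorem~\ref{thm:main} also holds with $\kappa:=4\sqrt{d\ln(e/\delta)}$ and failure probability $5\delta$. For this choice, $\tau_0\le\tau_0^{\mathrm{JLT}}$ and $\tau_n\le8d\ln(e/\delta)/\sqrt n\le\tau_n^{\mathrm{JLT}}$. Our $B$ is then at most theirs, and so $\tau_1\le\tau_1^{\mathrm{JLT}}$. Their explicit bound follows for all $\Rgd\ge(2R+4)/\rho$.

\section{Proof of Proposition~\ref{prop:radius}}\label{app:radius}

\begin{proof}
Here $f_\infty(\pm1)=2$ and $\rho B=R=4$, and the three error terms of JLT displayed above tend to zero. Their upper bound on $\cR(W_{\le t})$ therefore tends to $\ell(2)+16/8000<0.129$.

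Define $z_0:=0$ and $z_{i+1}:=z_i+\phi(-z_i)$, and let $o(1)$ denote convergence to zero in probability. We claim that for each $i\le t$,
\begin{equation}\label{eq:limit}
f(\pm1;W_i)=z_i+o(1),\qquad\rho\|W_i-W_0\|=2z_i+o(1).
\end{equation}
One step moves each weight by at most $s:=4/(\rho\sqrt m)$, which tends to zero. Call $j$ \emph{stable} if $|w_{0,j}|>ts$, so that its weight keeps its sign through time $t$. The positive and the negative stable weights each make up a fraction $1/2+o(1)$ of all weights. Any other weight contributes at most $4t/m$ in absolute value to $f(\pm1;W_i)-f(\pm1;W_0)$, and at most $16t^2/m$ to $\rho^2\|W_i-W_0\|^2$. These weights therefore contribute $o(1)$ in total.

Since $\E f(\pm1;W_0)^2\le\rho^2\to0$, \eqref{eq:limit} holds at $i=0$. Suppose it holds through time $i$. Each of the two inputs makes up a fraction $1/2+o(1)$ of the sample, and each stable weight is active on exactly one of them. So the next step adds
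\[
a_j\,\frac{2\phi(-z_i)+o(1)}{\rho\sqrt m}
\]
to $|w_{i,j}|$, uniformly over stable $j$. Both outputs thus increase by $\phi(-z_i)+o(1)$, and each stable weight has now moved a total distance $(2z_{i+1}+o(1))/(\rho\sqrt m)$. This proves \eqref{eq:limit} by induction.

The sequence $(z_i)$ is increasing, and to three decimals $z_1,\dots,z_8$ are
\[
0.500,\quad0.878,\quad1.171,\quad1.408,\quad1.604,\quad1.772,\quad1.917,\quad2.045.
\]
By \eqref{eq:limit}, with probability tending to one, the iterates within distance $4/\rho$ of $W_0$ up to time $t$ are exactly $W_0,\dots,W_7$, and $W_7$ has the least empirical risk among them. Hence $\cR(W_{\le t})\to\ell(z_7)>0.137$ in probability.
\end{proof}

\end{document}
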